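# Random incidence matrices: multiple eigenvalues at fixed average connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multiple eigenvalues of the incidence (adjacency) matrix of the random graph on $N$ vertices with edge probability $\alpha/N$, for fixed $\alpha$. For every $\alpha\neq1$ we prove that, with probability tending to one, each multiple eigenvalue is an eigenvalue of an almost isolated subtree with $O(\log N)$ vertices. This covers the whole percolating phase $\alpha>1$, and the order $\log N$ is optimal. The proof uses grafted trees as algebraic parameters and ends with the Szemerédi–Trotter theorem. An Appendix treats $\alpha=1$ and the uniform random tree. There, with probability tending to one, an eigenvector of a nonzero multiple eigenvalue vanishes somewhere on every path longer than a fixed power of $\log N$.

## 1 Introduction

A particle hopping on a diluted lattice can be trapped on a finite piece of the infinite cluster. Such states give delta peaks in the density of states [1, 2]. The mean field version of this problem is the spectrum of a random graph of fixed average connectivity $\alpha$. For this model, Bauer and Golinelli [3] showed that isolated trees, and trees grafted on the giant component, produce a peak at every tree eigenvalue. They asked whether some other mechanism could produce peaks elsewhere.

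For $N=\infty$ the positions of the peaks are known. Salez [4] proved that they are all the totally real algebraic integers, each of which is a tree eigenvalue. He later described the corresponding eigenspaces on the limiting tree [5]. Bordenave, Sen and Virág [6] proved that the limiting density has a continuous part exactly when $\alpha>1$. However, the limiting density only detects multiplicities of order $N$. It cannot tell whether the levels of its continuous part are simple. Moreover, by [4] every eigenvalue of a finite graph is an eigenvalue of some tree. At finite $N$, the question is therefore whether each degeneracy can be traced to a *small* tree that is present in the graph.

Simplicity of the spectrum was proved by Tao and Vu [7] for fixed edge probability $p$. It was extended by Luh and Vu [8] to $p\ge N^{-1+\delta}$, and by Lopatto and Luh [9] to $pN$ above a power of $\log N$. At fixed $\alpha\ne e$, Glasgow, Kwan, Sah and Sawhney [10] determined the exact multiplicity of the single eigenvalue $0$. For Bernoulli Schrödinger operators on lattices, a constant bound on multiplicities was recently obtained in [11].

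Our aim is to treat all eigenvalues at once, at every fixed $\alpha$. As in [7], we delete a vertex to make a multiple eigenvalue independent of the neighbors of that vertex. The difficulty is that a vertex now has a bounded number of neighbors, so Littlewood–Offord estimates are far too weak for a sum over $N$ eigenvalues. We show instead that a multiple eigenvalue would produce a set of points in real space with too many rich lines.

Section 2 defines the model and states the results. Section 3 bounds supports from below and multiplicities from above. Section 4 uses grafted trees to exclude systems of coincidences, uniformly in the eigenvalue. Section 5 proves the main theorem. The Appendix deals with the percolation threshold and with random trees.

## 2 The model

### 2.1 Definitions and results

Let $G$ be the random graph on $N$ vertices whose edges are present independently with probability $p=\alpha/N$. For a graph $H$, let $M_H$ be its incidence matrix and $m_H(\lambda)$ the multiplicity of $\lambda$. A set $U$ of vertices is identified with the subgraph it induces, and $\partial U$ is the set of edges leaving it.

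We write "whp" for "with probability tending to one". Positive constants $c,C$ may depend on the fixed parameters. Let $\Gamma(H)$ be the union of the components of $H$ with more than $\log^2N$ vertices. For $\alpha>1$, whp $\Gamma=\Gamma(G)$ is the giant component and the other components have $O(\log N)$ vertices [12].

**Theorem 1.** *Fix $\alpha\neq1$ and $\varepsilon>0$. Whp every multiple eigenvalue of $G$ is an eigenvalue of an induced subtree $T$ of $G$ with*
$$|T|\le C(\alpha)\log N,\qquad |\partial T|\le\varepsilon|T|.$$

In particular, every eigenvalue of algebraic degree above $C\log N$ is simple. This order is optimal. For a prime $r\approx c\log N$ there are whp two isolated paths on $r-1$ vertices, and they share the eigenvalue $2\cos(2\pi/r)$, of degree $(r-1)/2$.

Let $\rho_\alpha$ be the limiting spectral distribution, and $\Delta(\alpha)$ the total weight of its delta peaks. By [6], $\Delta(\alpha)<1$ for $\alpha>1$.

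**Corollary 2.** *Fix $\alpha>1$. Whp $G$ has at most $N^{1-c}$ distinct multiple eigenvalues. The number of its simple eigenvalues, divided by $N$, tends to $1-\Delta(\alpha)$ in probability.*

**Theorem 3.** *Put $d=\lceil\log^4N\rceil$. For the uniform random labeled tree on $N$ vertices, whp no eigenvector of a nonzero multiple eigenvalue has a path on $d+1$ vertices in its support. For $G$ with $\alpha=1$, the same holds for paths on $d^8$ vertices.*

### 2.2 Thin sets

Let $\alpha\ne1$. Counting spanning trees, the mean number of connected sets with $s$ vertices and at most $\varepsilon_0s$ leaving edges is at most
$$N(e\alpha)^s\,\mathbb P\big(\mathrm{Bin}(s(N-s),p)\le\varepsilon_0s\big)\le Ne^{-cs}\qquad(s\le2\delta_0N).\tag{1}$$
The inequality holds for small $\varepsilon_0,\delta_0$ because $\alpha e^{1-\alpha}<1$. We fix such constants, with $\delta_0\le(e\alpha)^{-2}$ and, if $\alpha>1$, with $2\delta_0$ below the density of the giant component.

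We may assume $\varepsilon\le\varepsilon_0$. A connected set $U$ is *$\varepsilon$-thin*, or simply *thin*, if $|U|\le\delta_0N$ and $|\partial U|\le\varepsilon|U|$.

Let $\mathcal A$ be the set of eigenvalues of graphs with at most $L=L(N)$ vertices. We let $L\to\infty$ so slowly that:

- whp each element of $\mathcal A$ is an eigenvalue of a tree component of $G$, and $|\mathcal A|\le\log N$;
- $N^{-1}\sum_{\lambda\in\mathcal A}m_G(\lambda)\to\Delta(\alpha)$ in probability.

This is possible by [4], because each fixed tree is whp a component, and because $m_G(\lambda)/N\to\rho_\alpha(\{\lambda\})$ for each fixed $\lambda$ [5, Theorem 1].

A real number is *$\varepsilon$-local*, or *local*, in a graph if it lies in $\mathcal A$ or is an eigenvalue of an $\varepsilon$-thin set.

**Lemma 4.** *Whp the following hold.*

*(a) The sets counted in (1) have at most $C\log N$ vertices, and those with more than $L$ vertices are trees.*

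*(b) All degrees are at most $\log N$, and their squares sum to at most $CN$.*

*(c) Any $s\le\delta_0N$ vertices span at most $s+Cs/\log(N/s)$ edges.*

*(d) Fix $b$. Consider the connected sets with at most $\delta_0N$ vertices and at most $b$ leaving edges, two of which have the same outer end. Together they cover at most $\log N$ vertices.*

*Moreover, the sum of $|U|^2$ over the sets counted in (1) has mean $O(N)$.*

*Proof.* Part (a) and the last claim follow from (1), since requiring a cycle costs a factor $s^2p$. Part (b) is standard. In (d), the coincidence of two outer ends costs a factor $O(1/N)$, so the mean number of covered vertices is bounded.

For (c), the mean number of $s$-sets spanning $s+k$ edges is at most $(e^2\alpha)^s(e\alpha s/N)^k$. With $k=\lfloor Cs/\log(N/s)\rfloor+1$ and $C$ large, this is at most $2^{-s}(s/N)^{1/4}$. The sum over $s$ tends to zero. ∎

Theorem 1 thus reduces to the following statement: *whp every nonlocal eigenvalue is simple*. For $\alpha<1$ all components are thin and there is nothing left to prove.

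From now until the Appendix, $\alpha>1$. The statements below hold for every fixed $\varepsilon\le\varepsilon_0$. They apply equally to the random graph with the same $p$ on $N-N^{o(1)}$ vertices.

## 3 Supports and multiplicities

In this section we show that solutions of the eigenvalue equation at a nonlocal $\lambda$ are spread over the giant component. We deduce a first bound on multiplicities.

### 3.1 Supports

A vector $x$ is *harmonic off* $\Sigma$ if $(M-\lambda)x$ vanishes outside $\Sigma$.

We shall need to keep the points of $\Sigma$ apart. An *obstruction* consists of a set $X$ of vertices and a symmetric relation of *conflict* between vertices. We require that $|X|$, and the number of vertices in conflict with any given one, be bounded by a fixed power of $\log N$. A list of vertices is *scattered* if they are distinct, lie in $\Gamma\setminus X$, and no two conflict. Finitely many obstructions can be merged into one.

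**Lemma 5.** *There is $\delta>0$ such that whp the following hold.*

*(i) Let $H$ be an induced subgraph of $G$ and $x$ an eigenvector of $H$ for some $\lambda\notin\mathcal A$. If no component of its support is thin in $H$, then the support has more than $\delta N$ vertices.*

*(ii) For each fixed $q$ there is an obstruction with the following property. Let $\lambda$ be nonlocal, and let $x\ne0$ be a complex vector harmonic off a scattered set $\Sigma$ of at most $q$ vertices. Then, for each $t\in\mathbb C$, we have $x\neq t$ on at least $\delta N$ vertices of $\Gamma$.*

*Proof.* Take $q=0$ in case (i). Suppose that the support $S$ has $s\le\delta N$ vertices, $\nu$ components and $\beta$ leaving edges. Let $S'$ be the set of its outer neighbors.

A vertex of $S'\setminus\Sigma$ has at least two neighbors in $S$, so $|S'|\le(\beta+q)/2$. By Lemma 4(b), $\beta\le C\sqrt\delta N$. The set $S\cup S'$ spans at least $s-\nu+\beta$ edges, so Lemma 4(c) gives
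$$\beta/2\le\nu+q/2+\theta(s+\beta),\qquad\theta=C/\log(N/|S\cup S'|).$$

A component of $S$ that misses $\Sigma$ has eigenvalue $\lambda$. Hence it has more than $L$ vertices and is not thin. It follows that
$$\nu\le q+\beta/(\varepsilon L),\qquad s\le Cq\log N+\beta/\varepsilon.$$
For small $\delta$ we obtain
$$\beta\le6q+C\theta q\log N.\tag{2}$$
If $q=0$, then $\beta=s=0$, which proves (i). Otherwise (2) first gives $|S\cup S'|=O(\log N)$. Then $\theta=O(1/\log N)$, and (2) gives $\beta\le b$ for a constant $b=b(q)$. As $\varepsilon L>b$, every component of $S$ meets $\Sigma$.

Call a connected set *narrow* if it has at most $\delta_0N$ vertices and at most $b$ leaving edges. By Lemma 4(a) it has $O(\log N)$ vertices. Exploring it from a given vertex examines $O(\log^2N)$ edges, and it is determined by which of these leave it. So each vertex lies in $(\log N)^{O(1)}$ narrow sets.

Let the *halo* of $u$ consist of $u$, the narrow sets containing $u$, and their outer neighbors. Two vertices conflict if their halos meet. Let $X$ be the set of vertices covered in Lemma 4(d). This defines an obstruction.

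Consider a component of $S$, containing $u\in\Sigma$. It is a proper subset of $\Gamma$, so it has an outer neighbor. Since $\Sigma$ is scattered, this neighbor is neither in $\Sigma$ nor adjacent to another component. It therefore has two neighbors in the component, and $u\in X$, a contradiction. As $x$ vanishes outside $\Gamma$, this proves (ii) for $t=0$.

Finally, suppose that $x=t\neq0$ on all but $\delta N$ vertices of $\Gamma$. Then all but $C\sqrt\delta N$ vertices of $\Gamma$ have degree $\lambda$. For small $\delta$ this makes $\lambda$ a bounded integer, so $\lambda\in\mathcal A$, which is excluded. ∎

### 3.2 Two families of trees

For a rooted tree $T$, let $\tau_T(\lambda)$ be the diagonal entry of $(\lambda-M_T)^{-1}$ at the root. Join the root to some vertices of a graph $H$, with indicator vector $\phi$. If $\lambda$ is not an eigenvalue of $T$, eliminating $T$ from the eigenvalue equation replaces $M_H$ by $M_H+\tau_T\,\phi\phi^{\mathsf T}$.

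When $\phi=e_v$ we shall use the following fact:

(∗) *There is at most one $\tau$ for which $M_H-\lambda+\tau e_ve_v^{\mathsf T}$ has a kernel vector with $x(v)\ne0$.*

Indeed, by symmetry, kernel vectors $x,x'$ for $\tau,\tau'$ satisfy $(\tau-\tau')x(v)x'(v)=0$.

Fix $r\in\{1,30\}$. For a word $\omega\in\{0,1\}^\ell$, let $T_\omega$ be a path on $2\ell$ vertices, rooted at its first vertex, with $r_i$ leaves added at the $i$th vertex. The pair $(r_{2i-1},r_{2i})$ is $(r,r+3)$ or $(r+3,r)$ according to $\omega_i$. These rooted trees all have the same size and the same number of automorphisms. Write $\tau_\omega=\tau_{T_\omega}$.

**Lemma 6.** *Suppose that $r=1$ and $\lambda^2\ge12$, or that $r=30$ and $0<\lambda^2<12$. Then $\lambda$ is not an eigenvalue of any $T_\omega$, and the $2^\ell$ numbers $\tau_\omega(\lambda)$ are distinct.*

*Proof.* Elimination from the far end gives $\lambda\tau_\omega=u_1$, where
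$$u_i=\big(1-(r_i+u_{i+1})/\lambda^2\big)^{-1},\qquad u_{2\ell+1}=0.$$
By induction, $u_i\in[0,2]$ in the first case and $u_i\in[-1,0]$ in the second. No pivot vanishes. Both intervals have length less than $3$, so $u_i$ determines both $r_i$ and $u_{i+1}$. ∎

### 3.3 A first bound on multiplicities

Let $z_H(\lambda)$ be the least number of vertices meeting every thin set of $H$ that has eigenvalue $\lambda$. For nonlocal $\lambda$ it is zero. The next proof follows the corank along a random walk, as in [13, 10].

**Lemma 7.** *Whp $m_G(\lambda)\le z_G(\lambda)+\log^2N$ for all $\lambda\notin\mathcal A$.*

*Proof.* By Markov's inequality, it is enough to work on the event $\mathcal G$ that Lemmas 4 and 5 hold and that the sum of squares in Lemma 4 is at most $C_1N$, for an arbitrary constant $C_1$.

Call *pendant trees* the components of the complement of the 2-core that are attached to it. Each has one leaving edge. None has more than $\delta_0N$ vertices, since by Lemma 4(b) it would then contain a thin subtree of size at least $cN/\log N$. So on $\mathcal G$ the squares of their sizes sum to $O(N)$.

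By Lemma 4(b) and Cauchy–Schwarz, there is then $\delta'\in(0,\delta/4)$ such that any $\delta'N$ core vertices carry pendant trees of total size at most $\delta N/2$.

Take $r=30$ and a large constant $\ell$, with $2^{-\ell}<\delta'/4$. Delete all pendant trees of shape $T_\omega$, $\omega\in\{0,1\}^\ell$, to obtain $G_0$. For large $\ell$ they have at most $\delta_0N$ vertices in all. Their number $n_0$ is whp at least $cN$. Indeed, by [14, Theorem 1], the giant component is contiguous to a model in which independent Poisson Galton–Watson trees are attached to the vertices of a core of linear size.

Given $G_0$ and the vertex sets of the deleted trees, their words and their attachment points in the core are independent and uniform. Put them back one at a time, obtaining $G_0,G_1,\dots,G_{n_0}=G$. On $\mathcal G$, each $G_i$ has two properties.

1. The union $Z_i$ of its thin sets with more than $L$ vertices has at most $C_1N/L$ vertices. Indeed, such a set together with the trees later attached to it is counted in (1).
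2. An eigenvector as in Lemma 5(i) is nonzero on at least $\delta'N$ core vertices. Indeed, the components of its support that miss the core lie in $Z_i$. The others lie in its core vertices and their pendant trees.

Fix a graph eigenvalue $\lambda\notin\mathcal A$ and put $Y_i=m_{G_i}(\lambda)-z_{G_i}(\lambda)$. By Lemma 6 the $\tau_\omega$ are distinct rational functions. Since $\ell$ is fixed and $\lambda\notin\mathcal A$, for large $N$ their values at $\lambda$ are finite, nonzero and distinct.

Let $v$ be the next attachment point. By (∗), the multiplicity drops by one if some eigenvector is nonzero at $v$. It rises, by one, for at most one word. The number $z$ drops by at most one, and only if $v\in Z_i$.

If $Y_i>0$, some eigenvector vanishes on a set meeting all thin sets with eigenvalue $\lambda$, and property 2 applies to it. So, as long as $Y_i>0$ and $G_i$ has both properties, $Y_{i+1}-Y_i$ is bounded above by a variable in $[-1,2]$ of conditional mean at most $-\delta'/2$.

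Also $m_{G_0}(\lambda)=o(N)$ uniformly in $\lambda\notin\mathcal A$. Indeed, algebraic conjugates have equal multiplicities and $\mathrm{Tr}\,M^2\le CN$. So a multiplicity of at least $cN$ bounds the degree and the conjugates of $\lambda$, which confines $\lambda$ to a fixed finite set.

Suppose that $Y_{n_0}>\log^2N$, and let $i$ be the first time from which $Y$ stays positive. Then $\lambda$ is one of at most $N$ eigenvalues of $G_i$. If $i>0$, then $Y_i\le2$, and the walk has a positive increment over at least $c\log^2N$ steps. If $i=0$, it has an increment of at least $-o(N)$ over $cN$ steps. By Azuma's inequality, either event has probability at most $e^{-c\log^2N}$. We sum over $i$ and $\lambda$. ∎

## 4 Grafted trees as parameters

In this section we treat the numbers $\tau_\omega(\lambda)$ as independent parameters. Requiring a statement for all $\lambda$ at once costs only a fixed power of $N$, while each algebraic condition gains a small power.

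Take $\ell=\lfloor\gamma\log N\rfloor$ with $\gamma=\gamma(\alpha)$ small, and put
$$Q=2^\ell,\qquad n=\lceil\log^6N\rceil,\qquad s=|T_\omega|.$$

### 4.1 Planting

Define $G^*$ as follows. Set aside $n$ disjoint random lists of $s$ vertices, and let $B$ be the random graph with edge probability $p$ on the other vertices. On the $i$th list place $T_{\omega_i}$, with $\omega_i$ uniform. Join its root to two distinct uniform vertices $v_i,v_i'$ of $B$, called its *legs*.

**Lemma 8.** *A property that holds whp for $G^*$ holds whp for $G$.*

*Proof.* A *graft* consists of a word $\omega$, an injection of $T_\omega$ into the vertex set, and an ordered pair of legs, such that the edges meeting the image are exactly the prescribed ones. Two grafts are *compatible* if their trees are disjoint and not adjacent. Let $X_j$ count the ordered $j$-tuples of compatible grafts. The law of $G^*$ has density $X_n/\mathbb EX_n$ with respect to that of $G$.

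Direct counting gives
$$\mathbb EX_1\sim QN\alpha^{s+1}e^{-\alpha s}=N^{1+O(\gamma)},\qquad \mathbb EX_j=(\mathbb EX_1)^j\big(1+O(j^2s^2/N)\big)\quad(j\le n).$$
The vertices of grafted trees have degree at most $36$, so a graft is incompatible with at most $N^{O(\gamma)}$ others. For small $\gamma$, Chebyshev's inequality gives $X_1=(1+O(N^{-1/3}))\,\mathbb EX_1$ whp. Hence whp $X_n\ge(X_1-nN^{O(\gamma)})^n\ge\mathbb EX_n/2$. ∎

### 4.2 Counting words

The next lemma is a Schwartz–Zippel estimate [15] in which the evaluation points depend on an unknown $\lambda$.

**Lemma 9.** *Consider polynomials in $(\lambda,\tau_1,\dots,\tau_n)$ of degree at most $N$ in $\lambda$ and at most one in each $\tau_i$. Let $V_\lambda\subset\mathbb C^n$ be their common zero set at $\lambda$. Let $I$ be a set of values of $\lambda$, in the range of Lemma 6, at which $V_\lambda$ has codimension at least $j$. Then*
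$$\mathbb P\big(\exists\lambda\in I:\ (\tau_{\omega_i}(\lambda))_{i\le n}\in V_\lambda\big)\le2(n+1)NQ\,(n/Q)^j.$$

*Proof.* Embed $\mathbb C^{1+n}$ by the monomials $\lambda^a$ and $\lambda^a\tau_i$, $0\le a\le N$. The image is an affine part of a Segre–Veronese variety, of degree $(n+1)N$. Our polynomials become polynomials of degree at most $n$. After clearing its denominator, the equation $\tau_i=\tau_\omega(\lambda)$ becomes a hyperplane $H_{i,\omega}$.

By the Bézout inequality [16], the components of codimension $k$ of the common zero set have total degree at most $(n+1)Nn^k$. A component containing a point with $\lambda\in I$ has $k\ge j$.

We claim that an irreducible variety of dimension $e$ and degree $D$ accounts for at most $DQ^e$ sequences of words. If for every $i$ it lies in some $H_{i,\omega}$, it accounts for at most one sequence, by Lemma 6. Otherwise, choose $i$ for which it lies in none. Each of the $Q$ hyperplanes $H_{i,\omega}$ cuts it in components of dimension $e-1$ and total degree at most $D$. The claim follows by induction.

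The number of bad sequences is thus at most $(n+1)N\sum_{k\ge j}n^kQ^{n+1-k}$. We divide by $Q^n$. ∎

### 4.3 Bordered matrices

A *frame* of type $(h,h')$ is a family of vectors $a_1,\dots,a_h,b_1,\dots,b_{h'}$ with entries in $\{0,\pm1\}$, each having between one and four nonzero entries. The $a$'s must have disjoint supports, and so must the $b$'s. The frame is *scattered* if the union $\Sigma$ of all the supports is scattered. It is *$k$-singular* if, for some nonlocal $\lambda$,
$$\dim\{x:\ (M-\lambda)x\in\mathrm{span}(a_1,\dots,a_h),\ \ x\perp b_1,\dots,b_{h'}\}\ge k.\tag{3}$$

**Proposition 10.** *Let $\kappa=\gamma/4$. Fix $h,h'\ge0$ and $k\ge1$ with $k'=k+h'-h\ge1$. Let $\mathcal F$ be a deterministic family of frames of type $(h,h')$. Whp there is an obstruction for which at most $|\mathcal F|\,N^{3-\kappa kk'}$ frames of $\mathcal F$ are scattered and $k$-singular.*

*Proof.* We treat the two ranges of $\lambda$ in Lemma 6 separately and merge the obstructions. For each range, Lemma 8 allows us to work in $G^*$. Put $j=\lceil kk'/2\rceil$.

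*Reduction to $B$.* Apply Lemmas 5 and 7 to $B$, with $\varepsilon/2$ and $q=4(h+h')+2j$. Whp the legs lying in $\Gamma(B)$ are scattered. By the last claim of Lemma 4, whp no thin set of $B$ contains two legs. Add to $X$ the legs, the vertices in conflict with them, and $\Gamma(G^*)\setminus\Gamma(B)$. This is still an obstruction.

Let $I$ be the set of $\lambda$ in our range that are not $\varepsilon/2$-local in $B$. It does not depend on the words. It contains every $\lambda$ in the range that is not $\varepsilon$-local in $G^*$, since a thin set of $B$ gains at most one leaving edge. For $\lambda\in I$ we have $m_B(\lambda)\le\log^2N$.

Call a graft *active* if it has a leg in $\Gamma(B)$. Put $\phi_i=e_{v_i}+e_{v_i'}$ for active grafts and $\phi_i=0$ for the others. Fix a scattered frame. The vectors in (3) vanish outside $\Gamma(G^*)$. Eliminating the trees, (3) implies that
$$\mathcal M(\lambda,\tau)=\begin{pmatrix}M_B-\lambda+\sum_i\tau_i\phi_i\phi_i^{\mathsf T}&a\\ b^{\mathsf T}&0\end{pmatrix}$$
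has a kernel of dimension at least $k$ at $\tau_i=\tau_{\omega_i}(\lambda)$. Equivalently, its left kernel has dimension at least $k'$. Let $V_\lambda$ be the set of $\tau\in\mathbb C^n$ where this happens. It is defined by minors, which have the degrees required in Lemma 9.

For a set $J$ of fewer than $j$ grafts, put
$$F=\{x\in\mathbb C^B:\ (M_B-\lambda)x\in\mathrm{span}(e_u,\ u\in\Sigma;\ \phi_i,\ i\in J)\}.$$
Then $\dim F\le2\log^2N$ for $\lambda\in I$. If $x\in F$ vanishes on $\Gamma(B)$, all the coefficients in this span vanish. Then $x$ solves the eigenvalue equation on the small components of $B$, so $x=0$. Hence the conclusion of Lemma 5(ii) holds on $\Gamma(B)$ for every nonzero $x\in F$.

*The grafts detect every quadratic form.* We claim that whp, for all such $\Sigma$, $J$ and $\lambda\in I$,
$$\text{no symmetric matrix }S\neq0\text{ with columns in }F\text{ has }\phi_i^{\mathsf T}S\phi_i=0\text{ for all }i.\tag{4}$$

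Let $S\ne0$ be symmetric with columns in $F$, and put $f(v,v')=(e_v+e_{v'})^{\mathsf T}S(e_v+e_{v'})$. We use decoupling, as in [13]. Take $v,\tilde v,v',\tilde v'$ independent and uniform in $\Gamma(B)$.

Lemma 5(ii), applied to a nonzero column of $S$, shows that $y=S(e_v-e_{\tilde v})\ne0$ with probability at least $\delta$. Since $y\in F$, we then have $y(v')\ne y(\tilde v')$ with probability at least $\delta$. Now
$$f(v,v')-f(\tilde v,v')-f(v,\tilde v')+f(\tilde v,\tilde v')=2\big(y(v')-y(\tilde v')\big).$$
So $f\neq0$ on at least $cN^2$ pairs of vertices of $\Gamma(B)$.

Fix $B$, $\Sigma$, $J$ and the legs of $J$. For a set $P$ of at most $4\log^4N$ pairs, consider the space of those $S$ for which $f=0$ on $P$. Let $Z(P,\lambda)$ be the set of pairs on which $f=0$ for every $S$ in this space.

This space, with or without one further pair imposed, is the kernel of a linear system in at most $N^2$ unknowns with coefficients affine in $\lambda$. The rank of each system is constant outside $N^2$ values of $\lambda$. So there are only $e^{O(\log^5N)}$ sets $Z(P,\lambda)$.

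If (4) fails, choose $P$ among the pairs of legs of active grafts, so as to define the same space as all these pairs together. Then $Z(P,\lambda)$ contains all active pairs, but misses $cN^2$ pairs of $\Gamma(B)$. For a given set, the grafts outside $J$ avoid the missed pairs with probability at most $e^{-c\log^6N}$. A union bound over these sets, $\Sigma$ and $J$ proves (4).

*Codimension.* Assume (4) and let $\lambda\in I$. Suppose that $V_\lambda$ has a component $V$ of codimension $j'<j$. Consider its dense open subset of smooth points at which $\mathcal M$ has its generic rank on $V$.

At such a point, let $x$ and $y$ be the $B$-parts of a right and a left kernel vector. They determine these kernel vectors. Differentiating the kernel equation along a tangent vector $\theta$ gives
$$\sum_i\theta_i\,(\phi_i^{\mathsf T}x)(\phi_i^{\mathsf T}y)=0.$$
So the vectors $\big((\phi_i^{\mathsf T}x)(\phi_i^{\mathsf T}y)\big)_{i\le n}$ span a space of dimension at most $j'$.

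Choose $J$ of size $j'$ such that the coordinates outside $J$ are algebraically independent on $V$. Our open subset then contains a sequence along which $\tau_i\to0$ for all $i\notin J$. At each of its points choose a $k$-dimensional space of vectors $x$ and a $k'$-dimensional space of vectors $y$.

Along a subsequence these spaces converge to spaces $K$ and $K'$. Both lie in $F$, whatever the behavior of the $\tau_i$ with $i\in J$. The bound $j'$ on the dimension passes to the limit.

The matrices $xy^{\mathsf T}+yx^{\mathsf T}$, with $x\in K$ and $y\in K'$, span a space of dimension
$$kk'-\binom{\dim K\cap K'}{2}\ge kk'/2>j'.$$
Some nonzero matrix in this space therefore contradicts (4).

So $V_\lambda$ has codimension at least $j$ for all $\lambda\in I$. Given $B$ and the legs, Lemma 9 shows that each scattered frame is $k$-singular in our range with probability at most $N^{2-\kappa kk'}$. Markov's inequality completes the proof. ∎

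### 4.4 Three consequences

Put $\zeta=\kappa/5$ and $h=\lceil12/\kappa\rceil$.

**Corollary 11.** *For each fixed $j$, whp there is an obstruction for which the following hold.*

*(U) No eigenvector of a nonlocal eigenvalue takes the same value on more than $N^{1-\zeta}$ vertices of $\Gamma$.*

*(R) No scattered frame of type $(h,h)$ is $h$-singular.*

*(P) If $J$ is a scattered set of $j$ vertices and $\lambda$ is nonlocal in $G$, then $m_{G-J}(\lambda)\le\sqrt{(j+3)/\kappa}$.*

*Proof.* For (U), use the frames of type $(0,h')$ made of differences $e_u-e_{u'}$, with $h'=\lceil6/\kappa\rceil$ and $k=1$. A level set $U$ with more than $N^{1-\zeta}$ vertices yields at least $|U|^{2h'}/2$ scattered $1$-singular frames. Proposition 10 allows at most $N^{2h'-\kappa h'/2}$, a contradiction.

For (R), there are $O(N^{8h})$ frames, and $8h+3<\kappa h^2$.

For (P), use the at most $N^j$ frames with $a=b=(e_w)_{w\in J}$. The space in (3) is then the eigenspace of $G-J$. ∎

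## 5 Fixed average connectivity $\alpha>1$

In this section we prove Theorem 1 and Corollary 2. For a space $K$ of real vectors, define its *energy*
$$\mathcal E(K)=\#\{u\in\Gamma^4:\ x(u_1)+x(u_2)=x(u_3)+x(u_4)\text{ for all }x\in K\}.$$
Put $a_u=e_{u_1}+e_{u_2}+e_{u_3}+e_{u_4}$. By Cauchy–Schwarz, at most $\mathcal E(K)$ quadruples in $\Gamma^4$ have $a_u\perp K$.

### 5.1 Adding a vertex

Put $\eta=\zeta/(20h^2)$.

**Lemma 12.** *Let $H$ be a graph on $N-1$ vertices satisfying (U) and (R). Let $H_u$ be obtained by joining a new vertex to four distinct vertices $u\in\Gamma(H)^4$. For all but $N^{4-\eta}$ quadruples $u$, the following holds. If a nonlocal eigenvalue of $H$ has eigenspace $K$ in $H$, and an eigenspace $K_u$ of larger dimension in $H_u$, then*
$$\mathcal E(K)\ge N^\eta\max\big(N^3,\mathcal E(K_u)\big),$$
*where both energies are computed on $\Gamma(H)$.*

*Proof.* Fix the eigenvalue $\lambda$. It is enough to show that at most $N^{3-\eta}$ quadruples fail for it. Let $\mathcal P$ be the set of quadruples that raise its multiplicity, and let $R$ be the pseudo-inverse of $\lambda-M_H$.

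For $u\in\mathcal P$, some eigenvector of $H_u$ equals $1$ at the new vertex. The eigenvalue equation gives
$$a_u\perp K,\qquad a_u^{\mathsf T}Ra_u=\lambda,\qquad K_u=K\oplus\mathbb R\,(Ra_u,1).\tag{5}$$

We use three observations.

1. There is no scattered frame of type $(h,h)$ with all $a_i\perp K$ and all $b_l^{\mathsf T}Ra_i=0$. Otherwise the vectors $Ra_i$ would contradict (R).
2. Consider the quadruples satisfying a given relation $\sum_i\pm x(u_i)=0$ on $K$. By (U), at most $4N^{3-\zeta}$ of them contain a given vertex, and at most $N^{3-\zeta+o(1)}$ are not scattered.
3. In a bipartite graph of density $\rho$, take $r$ independent uniform elements from each side. They span a complete bipartite graph with probability at least $\rho^{r^2}$. This is Jensen's inequality applied twice, as in the Kővári–Sós–Turán theorem.

We may assume $|\mathcal P|\ge N^{3-\eta}$. We first show that $\mathcal E(K)\ge N^{3+\eta}$. Suppose not.

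For $t\in K^*$, let $P_t$ be the set of pairs $(v,v')\in\Gamma^2$ such that $x(v)+x(v')=t(x)$ on $K$. Then
$$\sum_t|P_t|\le N^2,\qquad\sum_t|P_t||P_{-t}|\le\mathcal E(K).$$
By observation 2, at least half of $\mathcal P$ is scattered. View these quadruples as edges between $P_t$ and $P_{-t}$.

The blocks with a side smaller than $N^{1-\eta}/8$ contain at most $N^{3-\eta}/4$ edges. So some block has both sides of size at least $N^{1-\eta}/8$, and density at least $N^{-2\eta}/4$.

Sample $2h$ pairs from each side of this block. They span a complete bipartite graph with probability at least $cN^{-8h^2\eta}$. By (U), a vertex lies in at most $2N^{1-\zeta}$ pairs of each side. So two sampled pairs meet or conflict with probability at most $N^{\eta-\zeta+o(1)}$, which is smaller. Hence there is a complete and scattered sample.

Let $y_1,\dots,y_{2h}$ and $y_1',\dots,y_{2h}'$ be the indicator vectors of its pairs. Put $a_i=y_{2i}-y_{2i-1}$ and $b_l=y'_{2l}-y'_{2l-1}$. These vectors are orthogonal to $K$. By (5), $(y_i+y_l')^{\mathsf T}R(y_i+y_l')=\lambda$ for all $i,l$. Alternating sums give $b_l^{\mathsf T}Ra_i=0$, contradicting observation 1.

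Now let $\mathcal P'$ consist of the $u\in\mathcal P$ with $\mathcal E(K_u)>N^{-\eta}\mathcal E(K)$, and suppose that $|\mathcal P'|\ge N^{3-\eta}$. For a quadruple $v$ counted by $\mathcal E(K)$, put $b_v=e_{v_1}+e_{v_2}-e_{v_3}-e_{v_4}$. Join $u\in\mathcal P'$ to $v$ if $b_v^{\mathsf T}Ra_u=0$. By (5), this bipartite graph has density at least $N^{-\eta}$.

A sample of $h$ elements from each side is complete with probability at least $N^{-h^2\eta}$. By observation 2, it fails to be scattered with probability at most $N^{\eta-\zeta+o(1)}$. This again contradicts observation 1. ∎

Let $W$ be the set of vertices $w$ of degree four in $G$ whose neighbors all lie in $\Gamma(G-w)$. The probability that $w\in W$ has a positive limit, and these events are asymptotically independent for two vertices. So $|W|\ge cN$ whp.

The neighbors of $w$ are independent of $G-w$, which whp satisfies (U) and (R) with $\varepsilon/2$. They form an exceptional quadruple of Lemma 12 with probability at most $p^4N^{4-\eta}$. So whp Lemma 12 applies to $H=G-w$ and $H_u=G$ for all but $o(N)$ vertices of $W$.

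Let $\lambda$ be a nonlocal multiple eigenvalue of $G$, with eigenspace $K$. Put
$$K^w=\{x\in K:\ x(w)=0\}.$$
By (U), $K^w\neq K$ for all but $o(N)$ vertices of $W$. For these $w$, the indicator of the neighbors of $w$ lies in the range of $\lambda-M_{G-w}$. So every $\lambda$-eigenvector of $G-w$ extends by zero to $G$, and $K^w$ is the whole eigenspace of $G-w$.

Moreover, $\lambda$ is not $\varepsilon/2$-local in $G-w$, since a thin set of $G-w$ gains at most four leaving edges in $G$. Including $w$ in $\Gamma$ changes an energy by at most $4N^3$. We conclude that whp, for every nonlocal multiple eigenvalue, at least $cN$ vertices $w\in W$ satisfy
$$K^w\ne K,\qquad\mathcal E(K^w)\ge\tfrac15N^\eta\max\big(N^3,\mathcal E(K)\big).\tag{6}$$

### 5.2 Counting hyperplanes

We next show that many vertices can define the same hyperplane $K^w$ only if its energy is correspondingly large.

**Lemma 13.** *Whp, for every nonlocal multiple eigenvalue with eigenspace $K$, and every hyperplane $K'\subset K$,*
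$$\#\{w\in W:\ K^w=K'\}\le N^{\eta/4}\max\big(1,\mathcal E(K')/N^3\big).$$

*Proof.* Fix $j$ so large that $k=\lceil\sqrt{(j+3)/\kappa}\,\rceil$ satisfies $(k+3)/j<\eta/4$. Let $q$ range over the numbers $2^i/N\le2$, $i\ge0$.

Let $Y_q$ count the $j$-tuples $J$ of distinct, pairwise nonadjacent vertices of degree four, with all neighbors in $\Gamma(G-J)$, that have the following property. For some eigenvalue of $G-J$ of multiplicity at most $k$, consider the eigenvectors of $G-J$ whose sum over the neighbors of each $w\in J$ is zero. This subspace is orthogonal to $a_u$ for at most $qN^4$ quadruples $u\in\Gamma(G-J)^4$.

To bound $\mathbb EY_q$, choose $J$, reveal $G-J$, and choose one of its eigenvalues. The subspace is already cut out by $k$ of the $j$ conditions. Choose these $k$ vertices and reveal their neighbors. Each of the other vertices then satisfies its condition with probability at most $qN^4p^4$, independently. So
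$$\mathbb EY_q\le N^{j+1}2^j(\alpha^4q)^{j-k}.$$
Hence whp $Y_q\le N^{j+2}q^{j-k}\le(Nq)^jN^{k+2}$ for all $q$.

Let $Z$ be the set in the statement. We may assume $|Z|\ge N^{\eta/4}$. For each $w\in Z$ and each of its neighbors, fix a connected set of $\lfloor\log^2N\rfloor+1$ vertices of $G-w$ containing that neighbor. At least half of the $j$-tuples $J$ from $Z$ are scattered and have no member in a set fixed for another member.

For such a $J$, the subspace described above is $K'$. By (P), $J$ is counted by $Y_q$ for the least $q$ with $qN^4\ge\mathcal E(K')$. So $|Z|^j/2\le(Nq)^jN^{k+2}$, which gives the lemma. ∎

### 5.3 Proof of Theorem 1

We use the Szemerédi–Trotter theorem [17]: for a finite set $A$ in a real vector space and $r\ge2$, at most $C(|A|^2/r^3+|A|/r)$ lines contain $r$ or more points of $A$. The planar statement implies the general one by projection. Summing over dyadic values of $r$, as in the proof of Beck's theorem [18], gives
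$$\sum_{\Lambda:\ |A\cap\Lambda|\ge r}|A\cap\Lambda|^2\le C\Big(|A|^2/r+|A|\max_\Lambda|A\cap\Lambda|\Big),\tag{7}$$
where $\Lambda$ ranges over affine lines.

Assume that (U), (6) and Lemma 13 hold, and that a nonlocal eigenvalue has an eigenspace $K$ of dimension at least two. Let $\Psi(v)\in K^*$ be evaluation at $v$. For $y\in K^*$ put
$$\mu(y)=\#\{(v,v')\in\Gamma^2:\ \Psi(v)+\Psi(v')=y\}.$$
The total mass of $\mu$ is at most $N^2$, and
$$\mathcal E(K)=\sum_y\mu(y)^2,\qquad\mathcal E(K^w)=\sum_{\Lambda\parallel\Psi(w)}\mu(\Lambda)^2.$$
Since $\dim K\ge2$, each line admits a nonzero $x\in K$ that is constant on it. So (U) gives $\mu(\Lambda)\le N^{2-\zeta}$ for every line.

Among the vertices satisfying (6), choose a set $D$ with one representative for each direction of $\Psi(w)$. By Lemma 13,
$$\sum_{w\in D}\mathcal E(K^w)\ge cN^{4-\eta/4}.\tag{8}$$

For $t=1,2,4,\dots$, let $A_t=\{y:\ t\le\mu(y)<2t\}$. By Cauchy–Schwarz,
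$$\mathcal E(K^w)\le C\log N\sum_tt^2\sum_{\Lambda\parallel\Psi(w)}|A_t\cap\Lambda|^2.$$
Put $r=N^{\eta/2}$. The terms with $|A_t\cap\Lambda|<r$ contribute at most $Cr\,\mathcal E(K)\log N$. By (6), this is less than half of $\mathcal E(K^w)$.

We sum the remaining terms over $w\in D$. Each line occurs for at most one $w$. We also have $\sum_tt|A_t|\le N^2$ and $t|A_t\cap\Lambda|\le N^{2-\zeta}$. So (7) gives
$$\sum_{w\in D}\mathcal E(K^w)\le C\log N\,\big(N^{4-\eta/2}+N^{4-\zeta}\big).$$
This contradicts (8). Hence whp every nonlocal eigenvalue is simple, and Theorem 1 is proved. ∎

### 5.4 Proof of Corollary 2

There are at most $4^s$ trees on $s$ vertices. Use this bound for $s\le\frac14\log N$, and (1) for larger $s$. It follows that whp there are at most $N^{1-c}$ local numbers. This proves the first claim.

By Lemma 7, the local numbers outside $\mathcal A$ have total multiplicity at most
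$$N^{1-c}\log^2N+\sum_{U\text{ thin},\ |U|>L}|U|,$$
which is $o(N)$ in probability by (1). The elements of $\mathcal A$ have total multiplicity $(\Delta(\alpha)+o(1))N$, and there are at most $\log N$ of them. All remaining eigenvalues are simple. ∎

## 6 Conclusion

We have studied exact degeneracies in the spectrum of a finite random graph of fixed average connectivity. With probability tending to one:

- For every $\alpha\neq1$, each multiple eigenvalue is an eigenvalue of an almost isolated subtree with $O(\log N)$ vertices.
- For $\alpha>1$, the fraction of simple eigenvalues is asymptotically the weight of the continuous part of the limiting density.
- For $\alpha=1$ and for the uniform random tree, the support of an eigenvector of a nonzero multiple eigenvalue splits into pieces of polylogarithmic diameter.

Two questions are not settled here. First, for $\alpha>1$ we locate the multiple eigenvalues, but we do not exclude that one of them also has an eigenvector spread over the giant component. Second, the argument only concerns exact coincidences, and it gives no useful lower bound on the spacing between distinct levels.

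## Appendix: the percolation threshold and random trees

In this Appendix we prove Theorem 3. Here trees are long enough for a single one to provide all the randomness we need. We write $G$ for either model. Whp all degrees, and hence all $|\lambda|$, are at most $\log N$.

A *branch* at $v$ is a subtree $T$ joined to the rest of the graph by a single edge, from its root to $v$. Regard $\tau_T$ as a rational function with values in $\mathbb R\cup\{\infty\}$. An eigenvector $x$ of $G$ satisfies $(\lambda-M_T)x|_T=x(v)e_{\rm root}$. Hence
$$x(v)=0\ \text{ if }\tau_T(\lambda)=\infty,\qquad x({\rm root})=\tau_T(\lambda)x(v)\ \text{ otherwise}.\tag{9}$$

**Lemma 14.** *Let $\lambda\ne0$ and $c_1,\dots,c_d$ be real, and let $k_1,\dots,k_d$ be independent Poisson variables of mean $1/e$. Define points of $\mathbb R\cup\{\infty\}$ by $y_{d+1}=0$ and $y_i=1/(c_i-k_i/\lambda-y_{i+1})$. Then, for every $t$,*
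$$\mathbb P(y_1=t)\le\exp\big(-c\lfloor d/2\rfloor/(1+\lambda^2)\big).$$

*Proof.* This is the classical ping-pong argument for nonamenability. On $\ell^2(\mathbb R\cup\{\infty\})$, let $S$ be the shift by $1/\lambda$, and let $J_i$ be the isometry induced by $y\mapsto1/(c_i-y)$. Put $P=\mathbb E\,S^{k_1}$. One step transforms the law of $y_{i+1}$ by $J_iP$. We have
$$\|Pf\|^2\le\|f\|^2-c\|Sf-f\|^2,\qquad\|Pf-f\|\le\|Sf-f\|.$$

Any interval of length $2$ has $16$ disjoint translates by powers $S^a$ with $a=O(1+|\lambda|)$. So if $\|f\|\le1$ and $\|Sf-f\|<\theta:=c'/(1+|\lambda|)$, with $c'$ small, then $f$ has norm at most $1/3$ on every such interval.

Let $\|f\|=1$. If $\|Sf-f\|<\theta$, then $Pf$ has norm at least $1/2$ outside $[c_i-1,c_i+1]$. Then $g=J_iPf$ has norm at least $1/2$ on $[-1,1]$, so $\|Sg-g\|\ge\theta$. In either case, two steps contract the norm by a factor $1-c\theta^2$. ∎

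**Paths in branches.** Let $\lambda\ne0$ be multiple. Suppose that an eigenvector $x$ is nonzero along a path $v_0,v_1,\dots,v_d$ that enters a branch $T$ at $v_0$.

By (9), $\tau(\lambda)$ is finite for $T$ and for all subtrees hanging from $v_1,\dots,v_d$. There is an eigenvector vanishing at $v_0$. By (9) again, it vanishes on the whole path and on the leaves attached to $v_1,\dots,v_d$. So $\lambda$ is an eigenvalue of $G-T-v_0$, or of one of the side subtrees that are not single leaves. By (∗), $\tau_T(\lambda)$ must equal one particular value, determined by $G-T$, $v_0$ and $\lambda$.

Given its vertex set, its root and the rest of the graph, $T$ is a Poisson(1) Galton–Watson tree conditioned on its size. Removing this conditioning costs a factor $O(N^{3/2})$.

In the unconditioned tree, the mean of a sum over paths $v_1,\dots,v_d$ from the root equals the mean for a single path whose vertices carry independent Poisson(1) numbers of independent Galton–Watson trees. The numbers $k_i$ of leaves are Poisson of mean $1/e$, and independent of the other side subtrees.

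Condition on those other subtrees, which we may assume have at most $N$ vertices in all. At most $2N$ values of $\lambda$ remain, and Lemma 14 applies to each. The mean number of branches is at most $2N$. So the probability that such a path exists is at most
$$CN^{7/2}\exp(-cd/\log^2N)+o(1)=o(1).$$
In a tree, every path enters a branch at its first vertex. This proves Theorem 3 for the random tree.

**Arbitrary paths at $\alpha=1$.** Call a rooted tree *blocking* at $\lambda$ in either of two cases: if $\tau_T(\lambda)=\infty$, or if it has a path of $d$ vertices from the root whose descendant subtrees all have $\tau(\lambda)\notin\{0,\infty\}$. By (9) and the previous step, whp an eigenvector of a nonzero multiple eigenvalue vanishes at every vertex that carries a blocking branch.

A Galton–Watson tree has $d$ generations with probability at least $c/d$. It is then blocking unless some vertex in its first $d+1$ generations has $\tau=\infty$, because $\tau=0$ at a vertex forces $\tau=\infty$ at a child. Each generation has mean size one, so
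$$c/d\le\mathbb P(\text{blocking})+(d+1)\,\mathbb P(\tau=\infty)\le(d+2)\,\mathbb P(\text{blocking}).$$
The size exceeds $d^5$ with probability $O(d^{-5/2})$. So the blocking trees with at most $d^5$ vertices have total probability at least $c/d^2$. As $\lambda$ varies, they form at most $e^{Cd^5}$ different families, since each family is determined by which trees of that size have a zero or a pole at $\lambda$.

Fix one family and a potential path $\Pi$ on $d^8$ vertices. Count the vertices of $G-\Pi$ whose component, rooted there, belongs to the family. This count has mean at least $cN/d^2$, and changing one edge alters it by at most $2d^5$. By the Bernstein form of the bounded differences inequality, it is at least half of its mean, except with probability $e^{-\sqrt N}$.

The components of $G-\Pi$ are joined to $\Pi$ independently. A given root is joined to $\Pi$ by the only edge leaving its component with probability at least $d^8/(2N)$. So $\Pi$ carries no branch from the family with probability at most $e^{-cd^6}$.

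The mean number of paths on $d^8$ vertices is at most $N$, and $Ne^{Cd^5-cd^6}\to0$. So whp every such path carries a blocking branch for every $\lambda$. This completes the proof of Theorem 3. ∎
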